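# Finite projection methods with nearly optimal stability for uniquely solvable polyhedral complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multivalued complementarity problem; Polyhedral multifunction; Lipschitz stability; Relaxation method; Sweeping process; Lipschitz neural network

**Abstract.** We consider a polyhedral complementarity problem that has exactly one solution for each constant vector in a convex polyhedron. Let $\lambda$ be any number strictly larger than the Euclidean Lipschitz modulus of its solution mapping. We prove that a fixed finite sequence of orthogonal projections onto half-spaces of $\mathbb R^{4n+7}$, followed by multiplication by $\lambda$, returns the exact solution for all these vectors. No monotonicity is assumed. An example shows that $\lambda$ cannot always be the modulus itself. The result comes from a factorization theorem: every piecewise affine mapping from $\mathbb R^n$ to $\mathbb R^m$ with Euclidean Lipschitz constant less than one is computed exactly by finitely many half-space projections in $\mathbb R^{3n+m+7}$. On a bounded set, such a mapping is therefore a ReLU network of that width whose weight matrices have norm at most one. We obtain no polynomial bound on the number of projections.

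## 1. Introduction

A polyhedral complementarity problem is specified by a vector $q\in\mathbb R^n$ and two multifunctions $\Phi,\Psi:\mathbb R^n_+\rightrightarrows\mathbb R^n$ whose graphs are finite unions of convex polyhedra. The task is to

$$\text{find } x\ge 0,\ y\in\Phi(x),\ r\in\Psi(x):\quad y+r+q\ge 0,\quad \langle y+r+q,x\rangle=0. \tag{MCP}$$

We call this problem $\mathrm{MCP}(q,\Phi,\Psi)$ and write $\mathrm{Sol}(q)$ for the set of its solutions $x$. Its existence theory is developed in [1]. The mapping $\mathrm{Sol}$ is polyhedral, so Robinson's theorem [2] makes it outer Lipschitz continuous with a uniform modulus. López [3] extended this estimate to perturbations of a homogeneous mapping $\Phi$, and suggested that stability results of this kind should lead to numerical algorithms. We pursue that suggestion for problems with a unique, or locally unique, solution.

**Example 1.** (a) If $\Phi(x)=\{Mx\}$ with $M$ a P-matrix and $\Psi\equiv0$, then $\mathrm{Sol}$ is single-valued on $\mathbb R^n$ [4].

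(b) Let $f$ be a finite, strongly convex, piecewise linear-quadratic function and let $\sigma_C$ be the support function of a polytope. Minimizing $f(x)+\sigma_C(x)+\langle q,x\rangle$ over $x\ge0$ is problem (MCP) with the polyhedral mappings $\Phi=\partial f$ and $\Psi=\partial\sigma_C$ (see [5]). Again $\mathrm{Sol}$ is single-valued on $\mathbb R^n$.

(c) Suppose that $\mathrm{MCP}(q^0,\Phi,\Psi)$ is strongly stable at $x^*$ in the sense of Definition 31 from [3]. Then there are boxes $\Omega$ around $q^0$ and $V$ around $x^*$ such that $\mathrm{Sol}(q)\cap V$ is a singleton for all $q\in\Omega$.

A stable problem does not come with a stable algorithm. Pivoting is exact, but its intermediate steps may magnify errors far more than the problem does. Projections never magnify errors, but methods built from them usually reach a solution only in the limit, and under monotonicity assumptions. We ask whether one can have both advantages, with the stability constant of the problem itself.

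We allow only the step of the relaxation method of Agmon [6] and Motzkin and Schoenberg [7]. Given closed half-spaces $H_1,\dots,H_k$ of $\mathbb R^N$ and a number $\lambda>0$, all independent of $q$, consider the scheme

$$z^0=(q,0),\qquad z^j=P_{H_j}(z^{j-1})\quad(j=1,\dots,k),\qquad \text{return } \lambda\,(z^k_1,\dots,z^k_m). \tag{FPM}$$

An error made in $q$, or in any iterate, is multiplied by at most $\lambda$ in the output.

Our main result (Theorem 14) says that, in dimension $N=3n+m+7$, this scheme computes exactly every piecewise affine mapping $\mathbb R^n\to\mathbb R^m$ whose Euclidean Lipschitz constant is less than $\lambda$. For the problems in Example 1, it follows that the best modulus in Robinson's estimate is the infimum of the numbers $\lambda$ for which (FPM) can return the solution (Theorem 17). The infimum need not be attained (Example 21). These are existence results. The half-spaces are constructed from the solution mapping, and we have no polynomial bound on $k$.

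The closest earlier work concerns neural networks. Exact max–min formulas for piecewise affine functions are classical [8], and such formulas can be evaluated with little memory [9], but the Euclidean Lipschitz constant is lost along the way. Anil, Lucas and Grosse [10] showed that networks with constraints of max-norm type approximate all scalar 1-Lipschitz functions. They left the Euclidean case open; see also [11]. Murari, Furuya and Schönlieb obtained Euclidean results for scalar mappings [12] and recently for vector-valued ones [13], in the latter case by averaging a nonexpansive iteration for an optimality system. These results give approximation on compact sets. Theorem 14 gives an identity on the whole space, in a dimension that does not depend on the mapping. To our knowledge it is new even for $m=1$.

In Section 2 we complete a homogeneous contraction to a norm-preserving mapping by means of a theorem of Zalgaller [14] and Krat [15]. In Section 3 we join the identity to this mapping along a path known from the Kneser–Poulsen problem [16,17]. The path turns out to solve a sweeping process in the sense of Moreau [18], and we find an exact discretization of it. Section 4 contains the existence results and Section 5 their consequences for stability.

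Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm; $\operatorname{lip}G$ is the least Lipschitz constant of $G$; $G$ is nonexpansive if $\operatorname{lip}G\le1$; $P_C$ is the projection onto $C$; $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$; homogeneous means positively homogeneous of degree one. A vector regarded as an element of a larger space is padded with zeros. Half-spaces are written $H=\{z:\langle a,z\rangle\ge\beta\}$ with $\|a\|=1$, so that

$$P_H(z)=z+(\beta-\langle a,z\rangle)_+\,a. \tag{1}$$

## 2. Piecewise affine mappings and nonexpansive steps

A mapping is *piecewise affine* if its domain is a finite union of convex polyhedra on each of which it is affine. Such a mapping is continuous. If its domain is $\mathbb R^n$, its Lipschitz constant is the largest norm of the linear parts on the $n$-dimensional pieces. If it is also homogeneous, it is linear on the cones of some finite simplicial fan covering $\mathbb R^n$.

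**Definition 2.** Scheme (FPM) is called a *finite projection method in $\mathbb R^N$ with gain $\lambda$*. It *computes* $G$ on $\Omega$ if it returns $G(q)$ for every $q\in\Omega$.

It is convenient to work first with a larger supply of operations.

**Definition 3.** A *step* on $\mathbb R^N$ is either a nonexpansive affine mapping of $\mathbb R^N$ into itself or the fold $z\mapsto(|z_1|,z_2,\dots,z_N)$. For $Y,Y':\mathbb R^n\to\mathbb R^N$ we write $Y(x)\rightsquigarrow Y'(x)$ in $\mathbb R^N$ if $Y'=S\circ Y$ for some finite composition $S$ of steps.

**Example 4.** (a) Permuting coordinates and resetting some of them to zero are steps. A composition of steps acting on one block of coordinates, with the other coordinates unchanged, is a composition of steps on the whole space.

(b) The mapping $(s,t)\mapsto(\max\{s,t\},\min\{s,t\})$ is a composition of steps. Indeed, it is the fold in the orthonormal coordinates $(s-t)/\sqrt2$, $(s+t)/\sqrt2$.

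(c) For a unit vector $c$, the mapping

$$(t,z)\mapsto\bigl(0,\ z+(t-\langle c,z\rangle)_+\,c\bigr)$$

is a composition of steps. In an orthonormal basis containing $c$, it replaces the coordinate $\langle c,z\rangle$ by $\max\{\langle c,z\rangle,t\}$ and resets $t$.

The next result lets us compute a small multiple of any homogeneous piecewise affine function while keeping a slightly shrunken copy of its argument. What matters is that the cost is quadratic in the multiple.

**Proposition 5.** *Let $s:\mathbb R^n\to\mathbb R$ be linear on each of $\kappa$ full-dimensional polyhedral cones covering $\mathbb R^n$. Let $L>0$ satisfy $\operatorname{lip}s\le L$, and set $C=\kappa2^\kappa L^2$. If $\eta>0$, $\rho,\rho'\ge0$ and $\rho^2-\rho'^2\ge C\eta^2$, then*

$$(\rho x,0,0,0)\rightsquigarrow(\rho'x,\eta s(x),0,0)\quad\text{in }\mathbb R^{n+3}.$$

**Proof.** Let $a_1,\dots,a_\kappa$ be the gradients of $s$ on the cones, so that $\|a_i\|\le L$. By the max–min theorem [8] there is a family $\mathcal J$ of nonempty subsets of $\{1,\dots,\kappa\}$ such that

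$$\eta s(x)=\max_{J\in\mathcal J}\,\min_{i\in J}\,\eta\langle a_i,x\rangle .$$

Linear forms occur at most $\kappa2^\kappa$ times in this formula.

If $\rho_1^2-\rho_2^2=\eta^2L^2$ with $\rho_1,\rho_2\ge 0$, the linear mapping $z\mapsto\rho_1^{-1}(\rho_2z,\eta\langle a_i,z\rangle)$ is nonexpansive and sends $\rho_1x$ to $(\rho_2x,\eta\langle a_i,x\rangle)$. Thus one step writes one of the forms into a chosen coordinate, and lowers the square of the coefficient of $x$ by $\eta^2L^2$.

We read the forms one after another. The last three coordinates hold the current maximum, the current minimum and the form just read, and they are updated by parts (a) and (b) of Example 4. At the end, the square of the coefficient of $x$ is at least $\rho^2-C\eta^2\ge\rho'^2$. A last step lowers this coefficient to $\rho'$ and resets two coordinates. $\square$

We shall use the following geometric result. It is due to Zalgaller [14] in low dimensions and to Krat [15] in general. See Section 1 of [19] for its history, and Theorem 2.6 there for a stronger form due to Akopyan.

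**Theorem 6** ([14,15]). *Let $\mathcal K$ be a finite $n$-dimensional simplicial complex whose simplices carry Euclidean metrics that agree on common faces. Then there are a finite subdivision of $\mathcal K$ and a continuous mapping $h:\mathcal K\to\mathbb R^n$ that is affine and distance-preserving on each simplex of the subdivision.*

**Proposition 7.** *Let $G:\mathbb R^n\to\mathbb R^m$ be homogeneous and piecewise affine with $\operatorname{lip}G<1$. Then there is a homogeneous piecewise affine mapping $W:\mathbb R^n\to\mathbb R^n$ such that*

$$\|G(x)\|^2+\|W(x)\|^2=\|x\|^2\quad\forall x\in\mathbb R^n.$$

**Proof.** Take a simplicial fan covering $\mathbb R^n$ such that $G$ equals a linear mapping $A_\sigma$ on each maximal cone $\sigma$, and choose a generator of each ray. The simplices spanned by $0$ and the generators of a cone form a complex $\mathcal K$ that covers a neighborhood of $0$.

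Give the simplex lying in $\sigma$ the metric defined by the quadratic form $\|x\|^2-\|A_\sigma x\|^2$. This form is positive definite because $\|A_\sigma\|<1$. The metrics agree on common faces because $A_\sigma=A_\tau$ on the span of $\sigma\cap\tau$.

Let $h$ be given by Theorem 6. Near $0$ the mapping $h-h(0)$ coincides with a homogeneous piecewise affine mapping $W$. For small $t>0$ the segment $[0,tx]$ lies in one simplex of the subdivision. Hence $\|W(tx)\|^2=\|tx\|^2-\|G(tx)\|^2$, and we divide by $t^2$. $\square$

## 3. Sweeping analysis

In this section $F:\mathbb R^n\to\mathbb R^l$ is a homogeneous piecewise affine mapping such that

$$\|F(x)\|=\|x\|\quad\forall x\in\mathbb R^n. \tag{2}$$

Fix a simplicial fan covering $\mathbb R^n$ on whose cones $F$ is linear, and let $v_1,\dots,v_p$ be the unit generators of its rays. Each $x$ is a unique positive combination of the generators of the smallest cone containing it. Let $b_j(x)$ be the coefficient of $v_j$, with $b_j(x)=0$ if $v_j$ does not occur. The functions $b_j$ are linear on the cones of the fan, and

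$$x=\sum_{j=1}^p b_j(x)v_j,\qquad F(x)=\sum_{j=1}^p b_j(x)F(v_j). \tag{3}$$

For $\theta\in[0,\pi/2]$ and $j=1,\dots,p$ we define

$$Z_\theta(x)=(\cos\theta\,x,\ \sin\theta\,F(x)),\qquad c_j^\theta=(-\sin\theta\,v_j,\ \cos\theta\,F(v_j)),$$

$$w_j(x)=\langle F(v_j),F(x)\rangle-\langle v_j,x\rangle,\qquad s_j^\theta(x)=\sum_{i\le j}\langle c_j^\theta,c_i^\theta\rangle\,b_i(x).$$

The path $Z_\theta(x)$ leads from $(x,0)$ to $(0,F(x))$. By (2), each $c_j^\theta$ is a unit vector.

**Lemma 8 (Basic Lemma).** *Let $x\in\mathbb R^n$.*

*(a) For every $j$ one has $b_j(x)\ge0$, $w_j(x)\ge0$ and $b_j(x)w_j(x)=0$.*

*(b) Let $0<\delta<\pi/2$, $0\le\theta\le\pi/2-\delta$ and $\eta=\tan\delta$. Define $Y_0=Z_\theta(x)$ and*

$$Y_j=Y_{j-1}+\bigl(\eta s_j^\theta(x)-\langle c_j^\theta,Y_{j-1}\rangle\bigr)_+\,c_j^\theta\qquad(j=1,\dots,p). \tag{4}$$

*Then $\cos\delta\;Y_p=Z_{\theta+\delta}(x)$.*

**Proof.** (a): On each maximal cone, $F$ is a linear mapping that preserves norms on an open set, and hence a linear isometry. So $F$ is nonexpansive. By (2),

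$$2w_j(x)=\|x-v_j\|^2-\|F(x)-F(v_j)\|^2\ge0 .$$

If $b_j(x)>0$, then $x$ and $v_j$ lie in a common maximal cone, and the right-hand side vanishes.

(b): We omit the superscript $\theta$ and the argument $x$. We claim that

$$Y_j=Z_\theta+\eta\sum_{i\le j}b_ic_i. \tag{5}$$

This holds for $j=0$. Suppose that it holds for $j-1$. Since $\langle c_j,Z_\theta\rangle=\sin\theta\cos\theta\,w_j$ and $\|c_j\|=1$, we get

$$\eta s_j-\langle c_j,Y_{j-1}\rangle=\eta b_j-\sin\theta\cos\theta\,w_j .$$

By part (a), the positive part of this number is $\eta b_j$. This proves (5).

By (3) we have $\sum_i b_ic_i=(-\sin\theta\,x,\cos\theta\,F(x))$. Therefore

$$\cos\delta\;Y_p=\bigl((\cos\delta\cos\theta-\sin\delta\sin\theta)\,x,\ (\cos\delta\sin\theta+\sin\delta\cos\theta)\,F(x)\bigr)=Z_{\theta+\delta}(x).\qquad\square$$

**Example 9.** Let $\mu>0$, let $M-\mu I$ be positive semidefinite, and let $x=x(q)$ solve the linear complementarity problem with data $(q,M)$. Choose $B$ with $B^{T}B=\mu(M+M^{T}-2\mu I)$. The equality $\langle x,Mx+q\rangle=0$ shows that

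$$F(q)=(\mu x,\ q+\mu x,\ Bx)$$

satisfies (2). The fan consists of the complementary cones, and the functions $b_j$ are positive multiples of the coordinates of $x$ and $Mx+q$. For gains larger than $1/\mu$, this explicit $F$ can replace Proposition 7, at the price of a larger dimension.

Each line of (4) projects onto a half-space whose position depends on $x$. The next theorem shows that this dependence can be paid for with an arbitrarily small part of the input.

**Theorem 10.** *Let $F:\mathbb R^n\to\mathbb R^l$ be homogeneous and piecewise affine and satisfy (2). Then $x\rightsquigarrow\gamma F(x)$ in $\mathbb R^{2n+l+3}$ for every $\gamma\in(0,1)$.*

**Proof.** Let $\kappa$ be the number of maximal cones of the fan, and set $L=\sum_i\operatorname{lip}b_i$ and $C=\kappa2^\kappa L^2$. Every $s_j^\theta$ is linear on these cones and satisfies $\operatorname{lip}s_j^\theta\le L$. So Proposition 5 applies to all of them with the same constant $C$.

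Since $T\tan^2(\pi/2T)\to0$, we can choose an integer $T\ge2$ such that $\delta=\pi/(2T)$ and $\eta=\tan\delta$ satisfy

$$Tp\,C\eta^2\le1-\gamma^2. \tag{6}$$

We split the space as $\mathbb R^{n+3}\times\mathbb R^{n+l}$. The first step is the linear isometric embedding

$$x\mapsto\bigl(\rho x,0,0,0;\ \gamma Z_0(x)\bigr),\qquad\rho^2=1-\gamma^2.$$

For $\theta=0,\delta,\dots,(T-1)\delta$ we now perform one sweep, which starts with $\gamma Z_\theta(x)$ in the second block. For $j=1,\dots,p$ it does the following.

- By Proposition 5, it writes $\gamma\eta s_j^\theta(x)$ into coordinate $n+1$ and lowers $\rho^2$ by $C\eta^2$.
- It applies Example 4(c), with $c=c_j^\theta$, to this coordinate and the second block. By (4), the block changes from $\gamma Y_{j-1}$ to $\gamma Y_j$, and the coordinate is reset.

The sweep ends by multiplying the second block by $\cos\delta$. By the Basic Lemma, this block is now $\gamma Z_{\theta+\delta}(x)$.

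Inequality (6) guarantees that $\rho^2$ suffices for all $Tp$ applications of Proposition 5. After the last sweep the second block is $(0,\gamma F(x))$. It remains to permute coordinates and reset those that are not needed. $\square$

**Remark 11.** (a) Part (a) of the Basic Lemma implies that $-\frac{d}{d\theta}Z_\theta(x)$ belongs to the normal cone at $Z_\theta(x)$ of the moving cone $\{z:\langle c_j^\theta,z\rangle\ge0\ \forall j\}$. This is a sweeping process [18]. The shifts $\eta s_j^\theta(x)$ remove the discretization error completely.

(b) There are $Tp$ shifts, each of order $1/T$, so the sum of their sizes does not tend to zero. The proof works because their costs add in squares. A related way of spreading an expensive auxiliary vector over many small steps is used for quantum algorithms in [20].

## 4. Existence results for finite projection methods

We first remove the assumptions of homogeneity and norm preservation.

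**Proposition 12.** *If $G:\mathbb R^n\to\mathbb R^m$ is piecewise affine and $\operatorname{lip}G<1$, then $x\rightsquigarrow G(x)$ in $\mathbb R^{3n+m+6}$.*

**Proof.** Fix $\gamma$ with $\operatorname{lip}G<\gamma<1$. Let $G(x)=A_ix+g_i$ on full-dimensional polyhedra $D_i$ covering $\mathbb R^n$. For $R>0$ and $t\ne0$ set

$$\widehat G(x,t)=\frac{|t|}{\gamma R}\,G\Bigl(\frac{Rx}{|t|}\Bigr).$$

On each of the cones $\{(x,t):\pm t>0,\ Rx/|t|\in D_i\}$ this is the linear mapping $\gamma^{-1}(A_ix\pm tg_i/R)$. We take $R$ so large that all these linear mappings have norm less than one.

Then $\widehat G$ is Lipschitz continuous on each of the open half-spaces $t>0$ and $t<0$. Being even in $t$, it extends continuously to $\mathbb R^{n+1}$. The closures of the above cones are polyhedral and cover $\mathbb R^{n+1}$. Hence the extension is homogeneous and piecewise affine, with $\operatorname{lip}\widehat G<1$.

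Let $W$ be given by Proposition 7 for $\widehat G$. Theorem 10, applied to $F=(\widehat G,W)$ with $l=m+n+1$, gives

$$(x,t)\rightsquigarrow\gamma F(x,t)\rightsquigarrow\gamma\widehat G(x,t)$$

in dimension $2(n+1)+l+3=3n+m+6$. We precede these steps by the translation that sends $(x,0)$ to $(x,R)$, and note that $\gamma\widehat G(x,R)=G(x)$. $\square$

Next we replace steps by projections. We use the classical fact that many projections onto slowly turning lines imitate a rotation (see, for instance, [21]).

**Lemma 13.** *Let $S$ be a finite composition of steps on $\mathbb R^N$. For every $\gamma\in(0,1)$ there is a finite product $\Pi$ of projections onto half-spaces of $\mathbb R^{N+1}$ such that*

$$\Pi(z,0)=(\gamma S(z),0)\quad\forall z\in\mathbb R^N.$$

**Proof.** Call $g:\mathbb R\to\mathbb R$ *admissible* if some finite product of projections onto half-planes of $\mathbb R^2$ sends $(t,0)$ to $(g(t),0)$ for all $t$. Compositions of admissible functions are admissible. Projections onto lines may be used, since each is a product of two projections onto half-planes.

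Let $\alpha=\cos^2\varphi$ with $0<\varphi<\pi/2$. For $k\ge3$ let $\gamma_k=\cos^k(\pi/k)$, so that $\gamma_k\to1$. The following functions are admissible.

- *The function $\alpha t+\beta$, for any $\beta$.* Project onto the horizontal line at height $\beta/(\sin\varphi\cos\varphi)$, then onto the line through $0$ at angle $\varphi$, and then onto the horizontal axis.
- *Any constant.* Project onto a vertical line.
- *The function $-\gamma_kt$.* Project successively onto the lines through $0$ at angles $j\pi/k$, for $j=1,\dots,k$.
- *The function $\alpha t_+-t_-$.* Project onto the half-plane of polar angles $[\varphi,\varphi+\pi]$ and then onto the horizontal axis.
- *The function $t_++\gamma_kt_-$.* Project successively onto the half-planes of polar angles $[-j\pi/k,\ \pi-j\pi/k]$, for $j=1,\dots,k$. All of them contain the positive half-axis. Each turns the current image of the negative half-axis clockwise by $\pi/k$ and scales it by $\cos(\pi/k)$.

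By the first three items, every affine function with slope in $(-1,1)$ is admissible. Composing the last two with $\alpha=\gamma_k$ gives $\gamma_k|t|$. Hence $\gamma|t|$ is admissible for every $\gamma\in(0,1)$.

Let $u\in\mathbb R^N$ be a unit vector and let $g$ be admissible. Place its half-planes in the plane spanned by $(u,0)$ and $(0,1)$, and add the orthogonal complement of that plane. The resulting projections replace the coordinate $\langle u,z\rangle$ of $(z,0)$ by $g(\langle u,z\rangle)$ and change nothing else. Doing this along an orthonormal basis proves the lemma when $S$ is the fold, and when $S(z)=Bz+b$ with $B$ symmetric and $\|B\|\le1$.

By the polar decomposition, and since orthogonal matrices are products of reflections, every step is a composition of mappings of these two kinds. So it suffices to show that the conclusion passes from $S$ and $S'$ to $S'\circ S$. Let $\Pi$ and $\Pi'$ serve for $S$ and $S'$ with the factor $a=\sqrt\gamma$. The mapping $\Pi''(\zeta)=a\Pi'(\zeta/a)$ is a product of projections onto rescaled half-spaces, and

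$$\Pi''(\Pi(z,0))=a\,\Pi'(S(z),0)=(\gamma S'(S(z)),0).\qquad\square$$

**Theorem 14.** *Let $G:\mathbb R^n\to\mathbb R^m$ and $\lambda>0$.*

*(a) If $G$ is piecewise affine and $\operatorname{lip}G<\lambda$, then $G$ is computed on $\mathbb R^n$ by a finite projection method in $\mathbb R^{3n+m+7}$ with gain $\lambda$.*

*(b) If in addition $G$ is homogeneous, then all the half-spaces can be taken with $0$ on their boundary.*

*(c) Conversely, a mapping computed by a finite projection method with gain $\lambda$ is piecewise affine and satisfies $\operatorname{lip}G\le\lambda$.*

**Proof.** (a): Choose $\gamma\in(0,1)$ with $\operatorname{lip}G<\gamma\lambda$. By Proposition 12 there is a composition $S$ of steps on $\mathbb R^{3n+m+6}$ with $S(q,0)=(G(q)/(\gamma\lambda),0)$. The product $\Pi$ from Lemma 13 then satisfies $\Pi(q,0)=(G(q)/\lambda,0)$.

(b): Replace each right-hand side $\beta_j$ by $\beta_j/t$, where $t>0$. The new method computes $G(tq)/t=G(q)$. By (1), its output is continuous in the right-hand sides. Let $t\to+\infty$.

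(c): Each mapping (1) is piecewise affine and nonexpansive. $\square$

A *ReLU network of width $N$* is an alternating composition of affine mappings and of the coordinatewise positive part on $\mathbb R^N$. The linear parts of the affine mappings are its weight matrices.

**Corollary 15.** *Let $D\subset\mathbb R^n$ be bounded. Let $\mathcal N$ be the class of ReLU networks $\mathbb R^n\to\mathbb R^m$ of width $3n+m+7$ and arbitrary depth whose weight matrices all have norm at most one.*

*(a) Every piecewise affine $G:\mathbb R^n\to\mathbb R^m$ with $\operatorname{lip}G<1$ coincides on $D$ with a member of $\mathcal N$.*

*(b) Every nonexpansive $g:\mathbb R^n\to\mathbb R^m$ is a uniform limit on $D$ of members of $\mathcal N$.*

**Proof.** (a): Apply Theorem 14 with $\lambda=1$. For $q\in D$, all iterates lie in a ball of some radius $R$ about $0$. Let $Q_j$ be an orthogonal matrix with first row $a_j$, and let $t_j=(-\beta_j,R,\dots,R)$. On this ball,

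$$P_{H_j}(z)=Q_j^{T}\bigl((Q_jz+t_j)_+-t_j\bigr).$$

Merging consecutive affine mappings gives a member of $\mathcal N$.

(b): Let $E$ be a cube containing $D$. Mollifying $(1-\varepsilon)g$ gives a smooth mapping that is close to $g$ on $E$ and has Lipschitz constant at most $1-\varepsilon$. Its piecewise affine interpolants on the standard triangulations of $E$ converge to it uniformly, together with their derivatives. So a fine interpolant has Lipschitz constant less than one. Compose it with $P_E$ and use part (a). $\square$

**Remark 16.** It is shown in [10] that a scalar ReLU network with weight matrices of norm at most one is affine if its gradient has norm one almost everywhere. In particular, such a network cannot compute $|t|$. Corollary 15 shows that, on bounded sets and with unrestricted depth, the obstruction disappears as soon as the Lipschitz constant is less than one.

## 5. Stability results

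We return to problem (MCP) with polyhedral $\Phi$ and $\Psi$. The graph of $\mathrm{Sol}$ is a finite union of convex polyhedra: fix a piece of each graph and a complementary index set, and project out $y$ and $r$ (compare Proposition 17 from [3]).

A single-valued mapping $x(\cdot)$ on $\Omega$ is *outer Lipschitz continuous with modulus $\lambda$* if each $q^0\in\Omega$ has a neighborhood $U$ such that

$$\|x(q)-x(q^0)\|\le\lambda\|q-q^0\|\quad\forall q\in U\cap\Omega. \tag{7}$$

**Theorem 17.** *Let $\Phi$ and $\Psi$ be polyhedral, let $\Omega\subseteq\mathbb R^n$ be a nonempty convex polyhedron, and let $\lambda>0$.*

*(a) The mapping $\mathrm{Sol}$ has a piecewise affine selection on $\Omega$ with Lipschitz constant less than $\lambda$ if and only if some finite projection method with gain less than $\lambda$ returns a point of $\mathrm{Sol}(q)$ for every $q\in\Omega$. The method can then be taken in $\mathbb R^{4n+7}$.*

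*(b) Let $V$ be a convex polyhedron, possibly $\mathbb R^n$, such that $\mathrm{Sol}(q)\cap V=\{x(q)\}$ for all $q\in\Omega$. Let $\lambda_0$ be the infimum of the moduli in (7). Then $\lambda_0$ is finite. If $\lambda>\lambda_0$, then $x(\cdot)$ is computed on $\Omega$ by a finite projection method in $\mathbb R^{4n+7}$ with gain $\lambda$. If $\lambda<\lambda_0$, no finite projection method with gain $\lambda$ computes it.*

**Proof.** (a): Let $x(\cdot)$ be such a selection. The projection $P_\Omega$ is piecewise affine and nonexpansive. Hence $x\circ P_\Omega$ is a piecewise affine extension of $x(\cdot)$ to $\mathbb R^n$ with the same Lipschitz constant. Theorem 14(a), with $m=n$, applies to it for every gain above this constant. The converse follows from Theorem 14(c).

(b): The graph of $x(\cdot)$ is a finite union of convex polyhedra. A single-valued mapping with a convex graph is affine, so $x(\cdot)$ is piecewise affine. In particular it is Lipschitz continuous on the convex set $\Omega$, and $\lambda_0\le\operatorname{lip}x<+\infty$.

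Along a segment in $\Omega$, any modulus in (7) bounds the speed of $x(\cdot)$ on each of its finitely many affine pieces. Thus $\lambda_0=\operatorname{lip}x$. We conclude as in part (a). $\square$

The same constant controls perturbations of the problem and errors in the computation.

**Corollary 18.** *Suppose that $\mathrm{Sol}$ is single-valued on $\mathbb R^n$ and $\lambda>\lambda_0$. Take the method from Theorem 17(b) with $\Omega=V=\mathbb R^n$. Let $\tilde x$ be its output when it is run with errors:*

$$z^0=(\tilde q,0),\qquad z^j=P_{H_j}(z^{j-1})+e^j\quad(j=1,\dots,k).$$

*If $(x,y,r)$ solves $\mathrm{MCP}(q,\Phi',\Psi')$, where $\Phi'$ and $\Psi'$ are arbitrary multifunctions, then*

$$\|\tilde x-x\|\le\lambda\Bigl(\|\tilde q-q\|+\operatorname{dist}\bigl(y+r,\ \Phi(x)+\Psi(x)\bigr)+\sum_{j=1}^k\|e^j\|\Bigr).$$

**Proof.** For any $w\in\Phi(x)+\Psi(x)$ we have $x\in\mathrm{Sol}(q+y+r-w)$. So the exact method, started at $q+y+r-w$, returns $x$. The two runs start at distance at most $\|\tilde q-q\|+\|y+r-w\|$, and step $j$ increases their distance by at most $\|e^j\|$. Multiply by $\lambda$ and take the infimum over $w$. $\square$

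**Corollary 19.** *Under the assumptions of Theorem 17(b), let $\lambda>\lambda_0$. Then there are $A\in\mathbb R^{k\times(4n+7)}$, $\beta\in\mathbb R^k$ and a lower triangular matrix $M$ with unit diagonal and $M+M^{T}=I+AA^{T}$ that have the following property. For every $q\in\Omega$, the vector $x(q)$ consists of the first $n$ coordinates of $\lambda\bigl((q,0)+A^{T}u\bigr)$, where $u$ is the unique solution of*

$$0\le u\ \perp\ Mu+A(q,0)-\beta\ge0. \tag{8}$$

**Proof.** Let $H_j=\{z:\langle a_j,z\rangle\ge\beta_j\}$ be the half-spaces of the method. Let $A$ have rows $a_j$, and let $M$ be the lower triangular part of $AA^{T}$, diagonal included. Then $M+M^{T}=I+AA^{T}$.

Given $u$, put $z^j=(q,0)+\sum_{i\le j}u_ia_i$. Row $j$ of (8) reads

$$0\le u_j\ \perp\ u_j+\langle a_j,z^{j-1}\rangle-\beta_j\ge0 .$$

This is equivalent to $u_j=(\beta_j-\langle a_j,z^{j-1}\rangle)_+$, that is, to $z^j=P_{H_j}(z^{j-1})$. $\square$

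**Remark 20.** (a) If $\Psi'=\Psi$ and $\Phi,\Phi'$ belong to the homogeneous class of [3], the distance in Corollary 18 is controlled by the metric of that paper (see Remark 5 there). For uniquely solvable problems, the corollary is thus an algorithmic counterpart of Theorem 29 from [3].

(b) A theme of [3] is that polyhedral problems behave like linear ones. Corollary 19 gives this a precise form in the uniquely solvable case. The solution is an affine function of the data and of the solution of a linear complementarity problem whose matrix is both triangular and positive definite.

Finally, we show that the inequality $\lambda>\lambda_0$ cannot be relaxed, even for a homogeneous, single-valued and strongly monotone mapping $\Phi$.

**Example 21.** Let $e=(1,1,1)$ and use polar angles in the plane $E=e^\perp$. Let $K_0\subset E$ be the cone of angles $[0,2\pi/3]$, and set

$$K=\mathbb Re+K_0,\qquad\Phi(x)=\{2x-P_K(x)\},\qquad\Psi\equiv0 .$$

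The mapping $\Phi$ is polyhedral, homogeneous and strongly monotone with modulus one. Hence $\mathrm{Sol}$ is single-valued and nonexpansive on $\mathbb R^3$. For small $\xi\in E$, substitution shows that the solution for $q=-(e+\xi)$ is

$$e+g(\xi),\qquad\text{where }\ g(\xi)=\tfrac12\bigl(\xi+P_{K_0}(\xi)\bigr).$$

Call a pair $\xi,\xi'$ *tight* if $\|g(\xi)-g(\xi')\|=\|\xi-\xi'\|$. The following pairs are tight:

- all pairs in $K_0$, which shows that $\lambda_0=1$;
- pairs in the sector $[-\pi/2,0]$ whose difference is parallel to the ray at angle $0$;
- pairs in the sector $[2\pi/3,7\pi/6]$ whose difference is parallel to the ray at angle $2\pi/3$.

Every line in $E$ through $0$ strictly separates tight pairs arbitrarily close to $0$. If its angle lies in $(0,2\pi/3)$, use the first kind. If it lies in $[2\pi/3,\pi)$, use the second kind. If it is $0$, use the third kind.

Suppose that a finite projection method with gain one, in any dimension, computes $\mathrm{Sol}$. Let $z^j(\xi)$ be its iterates for $q=-(e+\xi)$. Since no projection increases distances, every $z^j$ preserves the distance of every tight pair near $0$.

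We show by induction that $z^j$ is affine near $0$. This is clear for $j=0$. If it holds for $j-1$, then $\nu(\xi)=\beta_j-\langle a_j,z^{j-1}(\xi)\rangle$ is affine near $0$. Suppose that $\nu_+$ is not. Then $\nu$ changes sign across a line through $0$, and this line strictly separates a tight pair $\xi,\xi'$. As projections are firmly nonexpansive,

$$\|z^j(\xi)-z^j(\xi')\|^2\le\|\xi-\xi'\|^2-\bigl(\nu(\xi)_+-\nu(\xi')_+\bigr)^2<\|\xi-\xi'\|^2,$$

a contradiction. So $\nu_+$ is affine near $0$, and by (1) so is $z^j$.

It follows that $g$ is affine near $0$, which is false. Hence no finite projection method for this problem has gain $\lambda_0$.

## References

[1] M.S. Gowda, J.-S. Pang, Some existence results for multivalued complementarity problems, Math. Oper. Res. 17 (1992) 657–669.

[2] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. 14 (1981) 206–214.

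[3] R. López, Stability results for polyhedral complementarity problems, Comput. Math. Appl. 58 (2009) 1475–1486.

[4] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, 1992.

[5] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, 1998.

[6] S. Agmon, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954) 382–392.

[7] T.S. Motzkin, I.J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954) 393–404.

[8] S. Ovchinnikov, Max-min representation of piecewise linear functions, Beiträge Algebra Geom. 43 (2002) 297–302.

[9] B. Hanin, M. Sellke, Approximating continuous functions by ReLU nets of minimal width, arXiv:1710.11278, 2017.

[10] C. Anil, J. Lucas, R. Grosse, Sorting out Lipschitz function approximation, in: Proc. 36th International Conference on Machine Learning, 2019, pp. 291–301.

[11] S. Neumayer, A. Goujon, P. Bohra, M. Unser, Approximation of Lipschitz functions using deep spline neural networks, SIAM J. Math. Data Sci. 5 (2023) 306–322.

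[12] D. Murari, T. Furuya, C.-B. Schönlieb, Approximation theory for 1-Lipschitz ResNets, arXiv:2505.12003, 2025.

[13] D. Murari, T. Furuya, C.-B. Schönlieb, Universal approximation by 1-Lipschitz networks: the vector-valued case, arXiv:2612.03560, 2026.

[14] V.A. Zalgaller, Isometric imbedding of polyhedra, Dokl. Akad. Nauk SSSR 123 (1958) 599–601.

[15] S. Krat, Approximation problems in length geometry, Ph.D. Thesis, Pennsylvania State University, 2004.

[16] R. Alexander, Lipschitzian mappings and total mean curvature of polyhedral surfaces. I, Trans. Amer. Math. Soc. 288 (1985) 661–678.

[17] K. Bezdek, R. Connelly, Pushing disks apart: the Kneser–Poulsen conjecture in the plane, J. Reine Angew. Math. 553 (2002) 221–236.

[18] J.J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26 (1977) 347–374.

[19] B. Minemyer, Isometric embeddings of polyhedra into Euclidean space, J. Topol. Anal. 7 (2015) 677–692; cited with the numbering of arXiv:1211.0586.

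[20] A. Belovs, D. Yolcu, One-way ticket to Las Vegas and the quantum adversary, arXiv:2301.02003, 2023.

[21] E. Kopecká, A. Paszkiewicz, Strange products of projections, Israel J. Math. 219 (2017) 271–286.
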